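# On the Complexity of Model Checking for Fragments of the Interval Temporal Logic HS with Elementary Dependence on the Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of model checking (MC) the interval temporal logic HS, under the state-based semantics with regular expressions, is divided between the system and the specification. Two procedures are known for the syntactically maximal fragments $\mathsf{A\bar AB\bar B\bar E}$ and $\mathsf{A\bar AE\bar B\bar E}$. The first inspects traces whose length is polynomial in the number $|S|$ of states, with a degree that grows with the formula. The second is polynomial in the system but non-elementary in the formula. We ask whether their advantages can be combined.

For the length of traces they can: for a given formula $\varphi$, length $|S|\cdot 2^{O(|\varphi|^3)}$ suffices. For the running time they cannot, unless $\mathbf P=\mathbf{NP}$.

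The latter result is part of a classification of all $4096$ fragments defined by the twelve HS modalities. Suppose the dependence on the formula must be elementary. If a fragment can extend intervals at one end at most, MC takes time linear in the system. If it can extend both ends but shorten neither, MC takes quadratic time, and the exponent is optimal under the Orthogonal Vectors Hypothesis. For every other fragment, no fixed polynomial suffices unless $\mathbf P=\mathbf{NP}$. The lower bounds already hold under the homogeneity assumption.

## 1 Introduction

The two inputs of model checking (MC) usually differ greatly in size: the Kripke structure $K$ is large and the formula $\varphi$ is short. Combined complexity therefore tells only part of the story. MC for LTL is $\mathbf{PSPACE}$-complete, but it is practical because it can be solved in time $2^{O(|\varphi|)}\cdot|K|$ [8].

We look for bounds of this form for Halpern and Shoham's logic HS [7], whose twelve modalities correspond to Allen's relations between distinct intervals. In the *state-based semantics*, the intervals are the finite paths, or *traces*, of $K$. Molinari et al. [10] proved MC decidable under the *homogeneity assumption*, where a proposition letter is true on a trace when it is true at each of its states. Lomuscio and Michaliszyn [9] proposed the more general labeling of intervals by regular expressions.

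For that labeling, Bozzelli, Molinari, Montanari, and Peron gave two procedures. The first [2] handles full HS by means of automata. It is polynomial in $K$ for a fixed formula, but non-elementary in the formula. The second [1] handles the maximal fragments $\mathsf{A\bar AB\bar B\bar E}$ and $\mathsf{A\bar AE\bar B\bar E}$. It runs in $\mathbf{AEXP_{pol}}$ (alternating exponential time with polynomially many alternations), and the problem is complete for this class.

The second procedure rests on a *model-trace property*. For $\mathsf{A\bar AB\bar B\bar E}$, every trace can be replaced by one of length at most
$$\big(|S|\cdot 2^{(2|\mathsf{spec}|)^2}\big)^{h+2},$$
where $S$ is the set of states, $\mathsf{spec}$ is the set of regular expressions, and $h$ is the nesting depth of $\langle B\rangle$. The procedure is thus elementary, but the formula enters the exponent of $|S|$. Under homogeneity, Bozzelli, Montanari, and Peron [3] later gave exponential upper and lower bounds on the shortest representatives of the corresponding classes of traces.

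In this paper we ask whether an elementary dependence on the formula is compatible with a polynomial dependence, of fixed degree, on the system.

For the length of traces, the answer is positive. Given a formula $\varphi$ of a maximal fragment, length $|S|\cdot 2^{O(|\varphi|^3)}$ suffices. The proof replaces the prefix bisimilarity of [1] by an equivalence that records strongly connected components in place of states.

For the running time, the answer depends on how the modalities move the two ends of an interval. Call a fragment *two-sided* if it can extend an interval both to the left and to the right, and *one-sided* otherwise. A two-sided fragment is *mixed* if it can also shorten an interval, and *expanding* otherwise. Table 1 gives the resulting classification. It differs sharply from the one by combined complexity. For instance, $\mathsf{B\bar E}$ and $\mathsf{B\bar B\bar E}$ are both $\mathbf{AEXP_{pol}}$-complete [1], yet they lie in the first and the last row.

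**Table 1.** MC for HS fragments. Here $f$ is any elementary function, and $\delta>0$ and $c$ are any constants. Upper bounds allow regular expressions, and lower bounds hold under homogeneity.

| Fragments | Examples | Achievable time | Excluded time |
|---|---|---|---|
| one-sided (896) | $\mathsf{B\bar E}$, $\mathsf{BE}$, $\mathsf{A\bar ABE\bar B}$ | $2^{2^{O(\lvert\varphi\rvert^3)}}\lvert K\rvert$ | |
| expanding (80) | $\mathsf{\bar D}$, $\mathsf{A\bar A\bar B\bar E}$ | $2^{O(\lvert\varphi\rvert^2)}\lvert K\rvert^2$ | $f(\lvert\varphi\rvert)\lvert K\rvert^{2-\delta}$, under the Orthogonal Vectors Hypothesis |
| mixed (3120) | $\mathsf{B\bar B\bar E}$, $\mathsf{O\bar O}$, full HS | $\mathrm{tow}(O(\lvert\varphi\rvert))\lvert K\rvert$ | $f(\lvert\varphi\rvert)\lvert K\rvert^{c}$, if $\mathbf P\ne\mathbf{NP}$ |

For the two maximal fragments we also identify the exact obstacle. They admit time $f(|\varphi|)\cdot|K|^{O(1)}$ with $f$ elementary if and only if quantified Boolean formulas admit such a bound, with the number of quantifier blocks as the parameter.

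The model for our lower bounds is a theorem of Frick and Grohe [5]: unless $\mathbf P=\mathbf{NP}$, MC for monadic second-order logic on words has no algorithm that is elementary in the formula and polynomial in the word. We borrow their recursive encoding of numbers. Göller, Jung, and Lohrey [6] used a similar encoding for modal logic over products. The closest earlier result to the first row is due to Della Monica et al. [4], who showed by another method that satisfiability of $\mathsf{BE}$ under homogeneity is in $\mathbf{EXPSPACE}$. The tower bound in the last row is a variant of the result of [2], which we include for comparison.

Section 2 fixes the notation, and Section 3 proves the linear-size model-trace property. Section 4 gives the upper bounds of Table 1, and Section 5 the lower bounds. Section 6 relates the maximal fragments to quantified Boolean formulas.

## 2 Preliminaries

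For a non-empty word $w$, we write $w(i,j)$ for the factor from position $i$ to position $j$, and $\mathrm{fst}(w)$ and $\mathrm{lst}(w)$ for the first and last letters. The sets of non-empty proper prefixes and suffixes are $\mathrm{Pref}(w)$ and $\mathrm{Suff}(w)$.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. Let $\log^*n$ be the least $k$ with $\mathrm{tow}(k)\ge n$. A function is *elementary* if it is bounded by an iterated exponential of fixed height. Running times refer to deterministic random access machines with uniform cost.

### 2.1 Kripke structures, regular expressions, and summaries

A finite *Kripke structure* $K=(AP,S,R,\mu,s_0)$ has a transition relation $R\subseteq S\times S$, a labeling $\mu:S\to2^{AP}$, and an initial state $s_0$. As in [1], $R$ need not be total. We put $|K|=|S|+|R|$ and assume that $AP$ contains only letters used in the formula. A *trace* is a non-empty finite path of $K$, viewed as a word over $S$. It is *initial* if it starts at $s_0$.

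Regular expressions are built from $\varepsilon$ and propositional formulas over $AP$ by union, concatenation, and star. Let $\mathsf{spec}$ be a finite set of expressions, of total size $|\mathsf{spec}|$. Take the disjoint union of their standard nondeterministic automata, which has at most $2|\mathsf{spec}|$ states.

For a trace $\rho$, let $\Pi(\rho)$ be the set of pairs of automaton states connected by a run over $\mu(\rho)$. Then $\Pi(\rho\sigma)$ is the relational composition of $\Pi(\rho)$ and $\Pi(\sigma)$. Moreover, $\Pi(\rho)$ determines which expressions match $\mu(\rho)$, and $\Pi$ takes at most
$$m:=2^{(2|\mathsf{spec}|)^2}$$
values. Following [1], the *summary* of $\rho$ is $(\mathrm{fst}(\rho),\Pi(\rho),\mathrm{lst}(\rho))$.

### 2.2 The logic HS and its fragments

Formulas are given by $\psi::=r\mid\neg\psi\mid\psi\wedge\psi\mid\langle X\rangle\psi$, where $r$ is a regular expression. We write $[X]$ for $\neg\langle X\rangle\neg$. The size $|\psi|$ counts all nodes of the syntax tree, including those inside atoms. A formula is *homogeneous* if all its atoms have the form $p^*$ with $p\in AP$.

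A trace $\rho$ satisfies $r$ if $r$ matches $\mu(\rho)$. It satisfies $\langle X\rangle\psi$ if one of its *$X$-successors* satisfies $\psi$. These successors are:

- for $A$ (resp., $\bar A$), the traces that start at $\mathrm{lst}(\rho)$ (resp., end at $\mathrm{fst}(\rho)$);
- for $B$ (resp., $E$), the members of $\mathrm{Pref}(\rho)$ (resp., $\mathrm{Suff}(\rho)$);
- for $\bar B$ (resp., $\bar E$), the traces that have $\rho$ as a proper prefix (resp., proper suffix).

With $\mathit{long}:=\top\cdot\top\cdot\top^*$, the other six modalities have the following meaning:
$$\begin{aligned}
\langle L\rangle\psi&\equiv\langle A\rangle(\mathit{long}\wedge\langle A\rangle\psi), &\langle\bar L\rangle\psi&\equiv\langle\bar A\rangle(\mathit{long}\wedge\langle\bar A\rangle\psi),\\
\langle D\rangle\psi&\equiv\langle B\rangle\langle E\rangle\psi, &\langle\bar D\rangle\psi&\equiv\langle\bar B\rangle\langle\bar E\rangle\psi,\\
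\langle O\rangle\psi&\equiv\langle E\rangle(\mathit{long}\wedge\langle\bar B\rangle\psi), &\langle\bar O\rangle\psi&\equiv\langle B\rangle(\mathit{long}\wedge\langle\bar E\rangle\psi).
\end{aligned}\tag{1}$$

The MC problem asks whether $K\models\varphi$, that is, whether all initial traces satisfy $\varphi$. Equivalently, the one-state trace $s_0$ must satisfy $[A]\varphi$.

The *mirror image* of a formula reverses its regular expressions and exchanges $A$ with $\bar A$, $L$ with $\bar L$, $B$ with $E$, $\bar B$ with $\bar E$, and $O$ with $\bar O$. Truth is preserved if we mirror the formula and reverse both the transitions and the trace.

Eight modalities move the ends of the current trace, as shown in Table 2. We regard $A,\bar A,L,\bar L$ as neither extending nor shortening.

**Table 2.** Effect on each end: extended ($+1$), fixed ($0$), or shortened ($-1$).

| | $B$ | $E$ | $D$ | $O$ | $\bar B$ | $\bar E$ | $\bar D$ | $\bar O$ |
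|---|---|---|---|---|---|---|---|---|
| left end | $0$ | $-1$ | $-1$ | $-1$ | $0$ | $+1$ | $+1$ | $+1$ |
| right end | $-1$ | $0$ | $-1$ | $+1$ | $+1$ | $0$ | $+1$ | $-1$ |

**Definition 1 (Kinds of fragments).** A *fragment* is given by a set of modalities and allows all Boolean connectives. It is *two-sided* if some modality in it extends the left end and some modality in it, possibly the same, extends the right end. Otherwise it is *one-sided*. A two-sided fragment is *mixed* if some modality in it shortens an end, and *expanding* otherwise.

By (1), a one-sided fragment translates into $\mathsf{A\bar ABE\bar B}$ or its mirror image, and an expanding fragment translates into $\mathsf{A\bar A\bar B\bar E}$. These translations increase the size by a constant factor.

## 3 Linear-size model-trace property for $\mathsf{A\bar AB\bar B\bar E}$

In this section we remove the nesting depth from the exponent of $|S|$. That exponent arises in [1] because prefix bisimilarity records the last state of every prefix. A given formula sees much less. Through $\langle A\rangle$ it sees a few bits about the last state. Through $\langle\bar B\rangle$ it sees what is reachable, and this does not change within a strongly connected component.

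Fix $K$, $\mathsf{spec}$, and a coloring $\chi$ of $S$ with $g$ colors. An $\mathsf{A\bar AB\bar B\bar E}$ formula with atoms in $\mathsf{spec}$ is *$\chi$-compatible* if each of its subformulas $\langle A\rangle\psi$ has the same truth value on states of the same color. Its *$B$-depth* is the nesting depth of $\langle B\rangle$.

An equivalence $\approx$ on traces is a *congruence* if $\rho\approx\rho'$ implies that $\rho$ and $\rho'$ have the same summary, that $\rho s\approx\rho's$ whenever $\rho s$ is a trace, and that $s\rho\approx s\rho'$ whenever $s\rho$ is a trace.

**Definition 2 (Component equivalences).** Let $\rho\approx_0\rho'$ if the two traces have the same summary. Given $\approx_j$, define the following.

- $\rho\preceq_j\rho'$ if $\rho'\approx_j\rho\sigma$ for some possibly empty word $\sigma$.
- $\rho$ and $\rho'$ lie in the same *$j$-component* if $\rho\preceq_j\rho'$ and $\rho'\preceq_j\rho$.
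- $\rho\sim_j\rho'$ if they lie in the same $j$-component, $\Pi(\rho)=\Pi(\rho')$, and $\chi(\mathrm{lst}(\rho))=\chi(\mathrm{lst}(\rho'))$.
- $P_j(\rho)$ is the set of $\sim_j$-classes of the members of $\mathrm{Pref}(\rho)$.
- $\rho\approx_{j+1}\rho'$ if $\rho\approx_j\rho'$ and $P_j(\rho)=P_j(\rho')$.

The next proposition shows, in particular, that this induction is well defined.

**Proposition 3.** For every $j\geq 0$:

1. $\approx_j$ is a congruence, $\preceq_j$ is a preorder, and $\approx_j$ refines the equivalence $\sim_j$;
2. if $\rho\sim_j\rho'$, then $\mathrm{fst}(\rho)=\mathrm{fst}(\rho')$, and $s\rho\sim_js\rho'$ whenever $s\rho$ is a trace;
3. if $\rho$ and $\rho'$ lie in the same $(j+1)$-component, then they lie in the same $j$-component and $P_j(\rho)=P_j(\rho')$.

*Proof.* Clearly $\approx_0$ is a congruence. Assume that $\approx_j$ is one. If $\rho'\approx_j\rho\sigma$ and $\rho''\approx_j\rho'\tau$, then $\rho''\approx_j\rho\sigma\tau$. Hence $\preceq_j$ is a preorder, and the rest of item 1 follows.

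If $\rho'\approx_j\rho\sigma$, then the first states agree and $s\rho'\approx_js\rho\sigma$. Thus prepending $s$ preserves $\preceq_j$. It also preserves equality of $\Pi$ and of the last color, which gives item 2.

Writing $[\nu]$ for the $\sim_j$-class of $\nu$, we have
$$P_j(\rho s)=P_j(\rho)\cup\{[\rho]\},\qquad P_j(s\rho)=\{[s]\}\cup\{[s\nu]:\nu\in\mathrm{Pref}(\rho)\}.$$
By items 1 and 2, both sets depend only on $s$ and the $\approx_{j+1}$-class of $\rho$. So $\approx_{j+1}$ is a congruence.

Finally, $\rho'\approx_{j+1}\rho\sigma$ implies $\rho\preceq_j\rho'$ and $P_j(\rho)\subseteq P_j(\rho\sigma)=P_j(\rho')$. Applying this in both directions gives item 3. ∎

**Proposition 4.** If $\rho\sim_j\rho'$, then $\rho$ and $\rho'$ satisfy the same $\chi$-compatible formulas of $B$-depth at most $j$.

*Proof.* We use induction on the formula, for all $j$ at once. Atoms are determined by $\Pi$, formulas $\langle A\rangle\psi$ by the last color, and formulas $\langle\bar A\rangle\psi$ by the first state. The Boolean cases are immediate. In the remaining cases, by symmetry, it suffices to transfer truth from $\rho$ to $\rho'$.

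- *$\langle B\rangle\psi$.* Here $j\geq1$, and $P_{j-1}(\rho)=P_{j-1}(\rho')$ by Proposition 3(3). A proper prefix of $\rho$ satisfying $\psi$ is therefore $\sim_{j-1}$-equivalent to a proper prefix of $\rho'$, which also satisfies $\psi$.
- *$\langle\bar B\rangle\psi$.* Let $\rho\tau$ satisfy $\psi$, with $\tau$ non-empty. Choose $\sigma$ with $\rho\approx_j\rho'\sigma$. Then $\rho\tau\approx_j\rho'\sigma\tau$, so $\rho'\sigma\tau$ satisfies $\psi$.
- *$\langle\bar E\rangle\psi$.* Let $\tau\rho$ satisfy $\psi$, with $\tau$ non-empty. By Proposition 3(2), $\tau\rho'$ is a trace and $\tau\rho\sim_j\tau\rho'$. So $\tau\rho'$ satisfies $\psi$. ∎

We now count the classes met along one trace. The induction bounds the total size of the components that the trace visits, so that the factor $|S|$ is paid only once.

**Lemma 5.** The prefixes of a trace $\rho$, including $\rho$ itself, belong to at most $|S|\cdot m\cdot(mg+1)^h$ classes of $\approx_h$.

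*Proof.* Let the *size* of a $j$-component be the number of $\approx_j$-classes in it. Let $W_j$ be the total size of the $j$-components that contain a prefix of $\rho$. All traces in these components start at $\mathrm{fst}(\rho)$, so $W_0\le m|S|$. It suffices to prove $W_{j+1}\le(mg+1)W_j$.

Fix a $j$-component $C$ that contains a prefix of $\rho$. The prefixes of $\rho$ form a $\preceq_j$-chain, so those in $C$ are consecutive, say $\rho(1,a),\dots,\rho(1,b)$. For $a\le i<b$, the set $P_j(\rho(1,i+1))$ is obtained from $P_j(\rho(1,i))$ by inserting a $\sim_j$-class contained in $C$. There are at most $mg$ such classes. Hence $P_j$ takes at most $mg+1$ values on these prefixes.

Let $\sigma$ be any trace in the $(j+1)$-component of one of these prefixes. By Proposition 3(3), $\sigma$ belongs to $C$ and $P_j(\sigma)$ is one of those values. The $\approx_{j+1}$-class of $\sigma$ is determined by its $\approx_j$-class and by $P_j(\sigma)$. So these $(j+1)$-components have total size at most $mg+1$ times the size of $C$. Summing over $C$ gives the inequality. ∎

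**Theorem 6 (Linear-size model-trace property).** For every trace $\rho$ and every $h\ge0$, there is a trace $\rho'$ with the same summary and with
$$|\rho'|\le|S|\cdot m\cdot(mg+1)^h$$
such that the following holds. Whenever $\sigma\rho\tau$ is a trace, with $\sigma$ and $\tau$ possibly empty, $\sigma\rho\tau$ and $\sigma\rho'\tau$ satisfy the same $\chi$-compatible formulas of $B$-depth at most $h$.

In particular, given an $\mathsf{A\bar AB\bar B\bar E}$ formula $\varphi$, all subformulas of $\varphi$ are preserved in this sense by some $\rho'$ of length at most $|S|\cdot2^{O(|\varphi|^3)}$.

*Proof.* Let $\rho'$ be a shortest trace with $\rho'\approx_h\rho$. Suppose that $\rho'(1,i)\approx_h\rho'(1,i')$ for some $i<i'$. Since $\approx_h$ is a congruence, deleting positions $i+1,\dots,i'$ would give a shorter equivalent trace. So the prefixes of $\rho'$ are pairwise inequivalent, and Lemma 5 bounds $|\rho'|$. Moreover $\sigma\rho\tau\approx_h\sigma\rho'\tau$, so Proposition 4 applies.

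For the last claim, color each state by the set of subformulas $\langle A\rangle\psi$ of $\varphi$ that it satisfies. Then $g\le2^{|\varphi|}$, $h\le|\varphi|$, and $m=2^{O(|\varphi|^2)}$. ∎

With one color, the theorem covers all $\langle A\rangle$-free formulas of $B$-depth at most $h$ at once. With one color per state, it covers all formulas of that depth and gives a bound of the form found in [1].

**Remark 7.** The product of $|S|$ with an exponential in the formula is unavoidable. Let $K$ be a cycle in which exactly one state is labeled $p$. Let $\varphi$ say that the number of occurrences of $p$ is positive and divisible by each of the first $r$ primes. This is a conjunction of regular expressions of total size $O(r^2\log r)$. Its shortest satisfying trace goes around the cycle at least $r!-1$ times, so it has length $|S|\cdot2^{\Omega(\sqrt{|\varphi|})}$.

## 4 Linear-time and quadratic-time MC

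In this section we prove the upper bounds of Table 1.

**Theorem 8.** MC with regular expressions can be solved in time

1. $2^{2^{O(|\varphi|^3)}}\cdot|K|$ for every one-sided fragment;
2. $2^{O(|\varphi|^2)}\cdot|S|\cdot|K|$ for every expanding fragment;
3. $\mathrm{tow}(O(|\varphi|))\cdot|K|$ for full HS.

For item 1, it suffices by Section 2.2 to evaluate an $\mathsf{A\bar ABE\bar B}$ formula $\varphi$ on all one-state traces. List its subformulas as $\psi_1,\dots,\psi_n$, each after its own subformulas. Let $\lambda_j(\rho)$ consist of the set of automaton states reachable from initial ones over $\mu(\rho)$, together with the truth values of $\psi_1,\dots,\psi_j$ on $\rho$. It takes at most $\Lambda=2^{O(|\varphi|)}$ values.

**Definition 9 (Types).** The *$j$-type* of $\rho$ is $t_j(\rho)=(\lambda_j(\rho),U_j(\rho))$, where $U_0(\rho)=\emptyset$ and, for $j\geq 1$,
$$U_j(\rho)=\{t_{j-1}(\nu):\nu\in\mathrm{Suff}(\rho)\}.$$

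By recursion on $j$, one can compute $t_{j-1}(\rho)$ from $t_j(\rho)$. Types are nested sets, but a chain argument like the one behind the prefix sampling of [1] shows that they are small.

**Lemma 10.** For $j\le n$, every $j$-type has a canonical encoding of length $2^{O(|\varphi|^3)}$, independently of $K$.

*Proof.* Fix $\rho$, and let $N_j$ be the number of $j$-types of $\rho$ and its suffixes. Then $N_0\le\Lambda$. As $\nu$ ranges over these traces, the sets $U_j(\nu)$ form a chain of subsets of a set of size $N_{j-1}$. Hence $N_j\le\Lambda(N_{j-1}+1)$, and so $N_j<(\Lambda+1)^{j+1}=2^{O(|\varphi|^2)}$. A type is therefore a tree of depth at most $n$ and branching $2^{O(|\varphi|^2)}$, with labels of length $O(|\varphi|)$. We encode it with siblings in sorted order. ∎

Let $\mathcal G_j$ be the graph whose vertices are the pairs $v_j(\rho)=(\mathrm{lst}(\rho),t_j(\rho))$, with an edge from $v_j(\rho)$ to $v_j(\rho s)$ for every trace $\rho s$.

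**Proposition 11.** The vertex $v_j(\rho s)$ depends only on $v_j(\rho)$ and $s$. The graphs $\mathcal G_0,\dots,\mathcal G_n$, with the vertices $v_j(s)$ for $s\in S$, can be computed in time $2^{2^{O(|\varphi|^3)}}\cdot|K|$.

*Proof.* For $j=0$ this is the subset construction. Let $j\ge1$, and suppose that $\mathcal G_{j-1}$ is stored as a transition table. By induction, its paths from $v_{j-1}(\sigma)$ correspond exactly to the extensions of $\sigma$ to the right. We have $U_j(s)=\emptyset$ and
$$U_j(\rho s)=\{t_{j-1}(s)\}\cup\{t_{j-1}(\nu s):\nu\in\mathrm{Suff}(\rho)\}.$$
All these $\nu$ end at $\mathrm{lst}(\rho)$, so the table computes $U_j(\rho s)$ from $v_j(\rho)$ and $s$. It also gives $v_{j-1}(\rho s)$.

It remains to find the truth value of $\psi_j$ on $\sigma$, where $\sigma$ is $s$ or $\rho s$. Atoms and Boolean combinations are read off $\lambda_{j-1}(\sigma)$. The modal cases, with $i<j$, are as follows.

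- $\langle B\rangle\psi_i$ is false on $s$. It holds on $\rho s$ iff $\psi_i$ or $\psi_j$ holds on $\rho$.
- $\langle E\rangle\psi_i$ holds iff some member of $U_j(\sigma)$ records $\psi_i$ as true.
- $\langle\bar B\rangle\psi_i$ holds iff a path with at least one edge leads from $v_{j-1}(\sigma)$ to a vertex recording $\psi_i$ as true.
- $\langle A\rangle\psi_i$ holds iff such a vertex is reachable from $v_{j-1}(s)$ in zero or more steps.
- $\langle\bar A\rangle\psi_i$ holds on $s$ iff some vertex $(s,t)$ of $\mathcal G_{j-1}$ records $\psi_i$ as true. It holds on $\rho s$ iff it holds on $\rho$.

The last three tests are precomputed by one backward search or scan of $\mathcal G_{j-1}$. We then build $\mathcal G_j$ by a forward search from the vertices $v_j(s)$. Each pair consisting of a transition of $K$ and a type is processed at most once, in time polynomial in the length of type encodings. Lemma 10 gives the bound. ∎

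*Proof of Theorem 8.* Item 1 follows from Proposition 11, since $v_n(s)$ records the truth of $\varphi$ on $s$.

For item 2, we may assume that $\varphi$ is in $\mathsf{A\bar A\bar B\bar E}$. By Proposition 4 with $j=0$ and one color per state, the truth of each subformula depends only on the summary. There are at most $m|S|^2$ summaries. Extension by one state on the right, and on the left, defines two graphs on them, each with at most $m|S||R|$ edges. Both are computed by a search from the summaries of one-state traces.

We then evaluate the subformulas bottom-up. The modalities $\langle\bar B\rangle$ and $\langle\bar E\rangle$ need a backward search in the respective graph. For $\langle A\rangle\psi$ and $\langle\bar A\rangle\psi$, we collect the first, respectively last, states of the summaries satisfying $\psi$.

For item 3, eliminate the six modalities in (1) and add to each type a third component
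$$V_j(\rho)=\{t_{j-1}(\sigma):\rho\in\mathrm{Suff}(\sigma)\},\qquad V_0(\rho)=\emptyset.$$
It decides $\langle\bar E\rangle$ just as $U_j$ decides $\langle E\rangle$. The set $V_j(s)$ consists of the types $t$ such that $(s,t)$ has an incoming edge in $\mathcal G_{j-1}$. The set $V_j(\rho s)$ is the image of $V_j(\rho)$ under the table for the transition $(\mathrm{lst}(\rho),s)$. So the construction of Proposition 11 goes through. In place of Lemma 10, we bound the number $T_j$ of $j$-types by $T_0\le\Lambda$ and $T_j\le\Lambda\cdot4^{T_{j-1}}$. This gives $T_n\le\mathrm{tow}(O(|\varphi|))$. ∎

The double exponential in item 1 cannot in general be lowered to a single one unless $\mathbf{AEXP_{pol}}=\mathbf{EXPTIME}$. Indeed, $\mathsf{B\bar E}$ is one-sided, and its MC problem with regular expressions is $\mathbf{AEXP_{pol}}$-hard [1].

## 5 Hardness of MC for two-sided fragments

An instance of *Orthogonal Vectors* consists of two sets $U,V\subseteq\{0,1\}^n$ of $N$ vectors each. It asks whether some $u\in U$ and $v\in V$ have no coordinate in which both are $1$. The *Orthogonal Vectors Hypothesis* says that there is no $\delta>0$ for which this can be decided in time $N^{2-\delta}n^{O(1)}$. It follows from the Strong Exponential Time Hypothesis [11].

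**Theorem 12.** There is an $\epsilon>0$ such that the following holds for $f(\ell)=\mathrm{tow}(\lfloor\epsilon\ell\rfloor)$, and hence for every elementary $f$.

1. Under the Orthogonal Vectors Hypothesis, no two-sided fragment has an MC algorithm with running time $O(f(|\varphi|)\cdot|K|^{2-\delta})$ for any $\delta>0$.
2. If $\mathbf P\ne\mathbf{NP}$, no mixed fragment has an MC algorithm with running time $O(f(|\varphi|)\cdot|K|^c)$ for any constant $c$.

Both statements hold even for homogeneous formulas and acyclic Kripke structures.

To treat all fragments together, we write the reductions in an auxiliary language that moves the two ends of a trace separately.

### 5.1 Arm formulas

An *arm graph* is a finite directed graph with a root and a *height* function into $\mathbb N$. The height is $0$ at the root and strictly increases along edges. An *arm* is a path from the root, and its height is that of its last vertex.

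Let $G=(G^-,G^+)$ be a pair of disjoint arm graphs with roots $c^-$ and $c^+$. Let $|G|$ be its total number of vertices and edges. A *position of sort $(i,j)$* is a pair $(\alpha,\beta)$ of arms of $G^-$ and $G^+$ with heights $i$ and $j$.

**Definition 13 (Arm formulas).** An arm formula has a sort and is evaluated at positions $(\alpha,\beta)$ of that sort.

- The atoms $\top$ and $\mathit{in}(V)$, for a set $V$ of vertices, may have any sort. The latter holds if $\alpha$ or $\beta$ visits $V$. Boolean connectives preserve the sort.
- If $\psi$ has sort $(i',j)$ and $i<i'$, then $\mathsf{Left}_{i'}\psi$ is a formula of sort $(i,j)$. It holds if $(\alpha',\beta)$ satisfies $\psi$ for some extension $\alpha'$ of $\alpha$ of height $i'$.
- $\mathsf{Right}_{j'}\psi$ is defined symmetrically, by extending $\beta$ to height $j'$.
- If $\psi_1,\psi_2$ have sort $(i,j')$ and $j<j'$, then $\mathsf{Cut}_{j'}(\psi_1,\psi_2)$ is a formula of sort $(i,j)$. It holds if $(\alpha,\beta')$ satisfies $\mathsf{Right}_{j'}\psi_1\wedge\neg\mathsf{Right}_{j'}\psi_2$ for some non-empty prefix $\beta'$ of $\beta$, possibly $\beta$ itself.

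The size of an arm formula is its number of atoms and operators. For $\psi$ of sort $(0,0)$, we write $G\models\psi$ if $(c^-,c^+)$ satisfies $\psi$.

Modalities such as $\langle O\rangle$ always move both ends. We simulate an end that stands still by letting it take one step inside a long chain of copies of its vertex.

**Lemma 14.** Let $F$ be a two-sided fragment and $\psi$ an arm formula of sort $(0,0)$. Assume that $F$ is mixed or that $\psi$ does not use $\mathsf{Cut}$. In time $|\psi|^{O(1)}\cdot|G|$ one can construct an acyclic Kripke structure $K$ and a homogeneous $F$-formula $\varphi$ such that
$$|K|=O(|\psi|\cdot|G|),\qquad|\varphi|=O(|\psi|),\qquad K\models\varphi\iff G\models\psi.$$

*Proof.* Choose $X\in F$ that extends the left end, and let $e_X$ be its effect on the right end in Table 2. Choose $Y\in F$ that extends the right end, and let $e_Y$ be its effect on the left end. If $\mathsf{Cut}$ occurs, assume for now that some $Z\in F$ shortens the right end, and let $e_Z$ be its effect on the left end.

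*The structure.* Put $d=2|\psi|+1$. Replace each vertex $v$ by a chain $(v,0)\to\dots\to(v,2d)$, and each edge $v\to v'$ by $(v,2d)\to(v',0)$. Call the resulting graphs $\hat G^-$ and $\hat G^+$, with roots $(c^\pm,0)$. The *level* of $(v,o)$ is the pair consisting of the height of $v$ and the *offset* $o$. Levels increase lexicographically along edges.

Every arm of $\hat G^\pm$ is determined by an arm $\alpha$ of $G^\pm$ and a final offset $o$. We denote it by $\alpha[o]$. The arm $\alpha'[o']$ properly extends $\alpha[o]$ iff $\alpha'$ properly extends $\alpha$, or $\alpha'=\alpha$ and $o'>o$.

The structure $K$ consists of $\hat G^-$ with its edges reversed, of $\hat G^+$, and of the edge $(c^-,0)\to(c^+,0)$. Call a trace *central* if it visits both halves. A central trace is a reversed arm of $\hat G^-$ followed by an arm of $\hat G^+$, so we write it as $(\alpha[o],\beta[o'])$.

Let $\rho$ and $\rho'$ be central. For each modality in Table 2, $\rho'$ is a successor of $\rho$ exactly when each arm is properly extended, kept, or properly shortened as the table prescribes. This is immediate for $B,E,\bar B,\bar E$. For the other four, the intermediate trace in (1) shares one endpoint with $\rho$ and the other with $\rho'$. It is therefore central, and in particular satisfies $\mathit{long}$.

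*Guards.* For each set $T$ of states that we need, introduce a letter $p_T$ true exactly outside $T$. Then $\mathit{vis}(T):=\neg(p_T^*)$ says that the trace visits $T$.

Let $\mathit{end}^\pm(i,o)$ say that the trace visits a state of $\hat G^\pm$ of level $(i,o)$ and no state of $\hat G^\pm$ of greater level. This formula has constant size. On a central trace, it says that the corresponding arm is $\gamma[o]$ for some $\gamma$ of height $i$.

*The translation.* For a subformula $\theta$ of sort $(i,j)$ and offsets $o,o'$, we define an $F$-formula $\theta^{o,o'}$. The translation commutes with Boolean connectives. It sends $\top$ to $\neg\mathit{vis}(\emptyset)$ and $\mathit{in}(V)$ to $\mathit{vis}(V\times\{0,\dots,2d\})$. Furthermore,
$$\begin{aligned}
(\mathsf{Left}_{i'}\theta)^{o,o'}&=\langle X\rangle\big(\mathit{end}^-(i',d)\wedge\mathit{end}^+(j,o'+e_X)\wedge\theta^{d,\,o'+e_X}\big),\\
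(\mathsf{Right}_{j'}\theta)^{o,o'}&=\langle Y\rangle\big(\mathit{end}^-(i,o+e_Y)\wedge\mathit{end}^+(j',d)\wedge\theta^{o+e_Y,\,d}\big),\\
\mathsf{Cut}_{j'}(\theta_1,\theta_2)^{o,o'}&=\langle Z\rangle\big(\mathit{end}^-(i,o+e_Z)\wedge\mathit{vis}(\hat G^+)\\
&\qquad\quad\wedge(\mathsf{Right}_{j'}\theta_1)^{o+e_Z,\,d}\wedge\neg(\mathsf{Right}_{j'}\theta_2)^{o+e_Z,\,d}\big).
\end{aligned}$$
Each occurrence of a subformula is translated once, so $\psi^{d,d}$ has size $O(|\psi|)$. Each operator resets an offset to $d$ or changes it by at most $2$. Hence all offsets used in $\psi^{d,d}$ lie between $1$ and $2d-1$.

*Correctness.* We show by induction that, for positions of the sort of $\theta$, the trace $(\alpha[o],\beta[o'])$ satisfies $\theta^{o,o'}$ iff $(\alpha,\beta)$ satisfies $\theta$. Atoms and Boolean connectives are clear. In each of the three displayed clauses, the first two conjuncts force the successor to be central.

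For $\mathsf{Right}_{j'}$, let $\beta$ have any height below $j'$, and let $u$ be any offset. The $Y$-successors of $(\alpha[o],\beta[u])$ that satisfy the two guards are exactly the traces $(\alpha[o+e_Y],\beta'[d])$, where $\beta'$ extends $\beta$ to height $j'$. So the translation is correct, whatever the height below $j'$ and the offset of the right arm. The case of $\mathsf{Left}_{i'}$ is symmetric.

For $\mathsf{Cut}_{j'}$, the $Z$-successors that satisfy the guards are the traces $(\alpha[o+e_Z],\beta'[u])$ with $\beta'[u]$ a proper prefix of $\beta[o']$. Since $o'\ge1$, the arm $\beta'$ ranges over all non-empty prefixes of $\beta$, including $\beta$. The previous paragraph applies to each of these traces, which proves this case.

*The initial state.* Let $(c^-,d)$ be initial and put $\varphi:=\mathit{end}^+(0,d)\to\psi^{d,d}$. The only initial trace that satisfies the premise is $(c^-[d],c^+[d])$. Hence $K\models\varphi$ iff $G\models\psi$.

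Finally, suppose that $\mathsf{Cut}$ occurs and $F$ shortens only the left end. Carry out the construction for the mirror image of $F$, then reverse $K$ and mirror $\psi^{d,d}$. Take $(c^+,d)$ as the initial state and $\mathit{end}^-(0,d)$ as the premise. ∎

### 5.2 Comparing numbers with short formulas

A short formula has too few proposition letters to name $n$ objects. Following [5], we describe a number by its bits, and we describe the position of each bit recursively in the same way.

**Definition 15 (Name gadget).** Let $n\ge2$ and $H\ge1$. Put $n_0=n$ and $n_{t+1}=\lceil\log_2n_t\rceil$, so that $n_k=1$ for $k=\log^*n$. The gadget $\mathcal N(n,H)$ has a vertex $(t,x,b)$ of height $H+t$ for all $0\le t\le k$, $0\le x<n_t$, and $b\in\{0,1\}$. Its edges are
$$(t,x,b)\to(t+1,\,y,\,\mathrm{bit}_y(x))\qquad(t<k,\ 0\le y<n_{t+1}),$$
where $\mathrm{bit}_y(x)$ is the $y$-th binary digit of $x$.

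The gadget has size $O(n\log n)$. Below, $G^-$ and $G^+$ each contain a copy of it, with no further edges leaving its vertices. Let $I_t^\pm$ be the set of vertices $(t,x,1)$ in the respective copy. Define the following formulas of sort $(H+t,H+t)$:
$$\begin{aligned}
\mathit{same}_t&:=\mathit{in}(I_t^-)\leftrightarrow\mathit{in}(I_t^+),\qquad\mathit{eq}_k:=\top,\\
\mathit{eq}_t&:=\neg\,\mathsf{Left}_{H+t+1}\,\mathsf{Right}_{H+t+1}(\mathit{eq}_{t+1}\wedge\neg\mathit{same}_{t+1})\qquad(t<k).
\end{aligned}$$
The formula $\mathit{eq}_0$ has size $O(\log^*n)$.

**Lemma 16.** Suppose the two arms end at $(t,x,b)$ and $(t,x',b')$. Then $\mathit{same}_t$ holds iff $b=b'$, and $\mathit{eq}_t$ holds iff $x=x'$.

*Proof.* An arm has at most one vertex of each height, which gives the first claim. We prove the second by downward induction. For $t=k$ we have $x=x'=0$.

For $t<k$, the extended arms end at $(t+1,y,\mathrm{bit}_y(x))$ and $(t+1,y',\mathrm{bit}_{y'}(x'))$, with arbitrary $y,y'<n_{t+1}$. By induction, they satisfy $\mathit{eq}_{t+1}\wedge\neg\mathit{same}_{t+1}$ iff $y=y'$ and $\mathrm{bit}_y(x)\ne\mathrm{bit}_y(x')$. Since $x,x'<2^{n_{t+1}}$, such a $y$ exists iff $x\ne x'$. ∎

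### 5.3 The reductions

By a *QBF* we mean a closed prenex quantified Boolean formula whose matrix is in conjunctive normal form.

**Proposition 17.** Let $F$ be mixed. Given a QBF $\Phi$ with $n\ge2$ variables and $q$ quantifier blocks, one can construct in polynomial time an acyclic $K$ and a homogeneous $F$-formula $\varphi$ of size $O(q+\log^*n)$ such that $K\models\varphi$ iff $\Phi$ is true.

*Proof.* Let the variables be $z_0,\dots,z_{n-1}$, in the order of quantification, and put $H=n+1$. Both arm graphs contain $\mathcal N(n,H)$.

The graph $G^-$ has a vertex $C$ of height $1$ for each clause, with an edge $c^-\to C$. It has an edge $C\to(0,y,b)$ whenever $C$ contains the literal made true by $z_y=b$.

The graph $G^+$ has vertices $w_{y,b}$ of height $y+1$, for $0\le y<n$ and $b\in\{0,1\}$. It has all edges of the forms
$$c^+\to w_{0,b},\qquad w_{y,b}\to w_{y+1,b'},\qquad w_{y,b}\to(0,y,b).$$
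Its arms of height $j\le n$ are thus the assignments to the first $j$ variables.

Consider the formula
$$\mathit{lit}:=\mathsf{Cut}_H(\mathit{eq}_0\wedge\mathit{same}_0,\ \mathit{eq}_0\wedge\neg\mathit{same}_0)$$
of sort $(H,n)$. Let $\alpha$ end at $(0,y,b)$, and let $\beta$ be a full assignment that gives $z_y$ the value $a$. By Lemma 16, $\mathit{lit}$ says that some prefix of $\beta$ can be extended to $(0,y,b)$ but not to $(0,y,1-b)$. A prefix of height $j$ can be extended

- to both vertices if $j\le y$;
- only to $(0,y,a)$ if $j=y+1$;
- to neither if $j>y+1$.

So $\mathit{lit}$ holds iff $a=b$. Consequently $\neg\mathsf{Left}_1\neg\mathsf{Left}_H\,\mathit{lit}$ holds at $(c^-,\beta)$ iff $\beta$ satisfies every clause.

Let $h_r$ be the number of variables in the first $r$ blocks. Let $\mathsf Q_r$ be $\mathsf{Right}_{h_r}$ if block $r$ is existential, and $\neg\mathsf{Right}_{h_r}\neg$ otherwise. Then $\Phi$ is true iff
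$$G\models\mathsf Q_1\cdots\mathsf Q_q\,\neg\mathsf{Left}_1\neg\mathsf{Left}_H\,\mathit{lit}.$$
This arm formula has size $O(q+\log^*n)$, and Lemma 14 completes the proof. ∎

**Proposition 18.** Let $F$ be two-sided. Given an instance of Orthogonal Vectors with $n\ge2$, one can construct in time $N\cdot n^{O(1)}$ an acyclic $K$ and a homogeneous $F$-formula $\varphi$ of size $O(\log^*n)$ such that $K\models\varphi$ iff the instance is positive.

*Proof.* Both arm graphs contain $\mathcal N(n,2)$. The graph $G^-$ has a vertex $u$ of height $1$ for each $u\in U$, an edge $c^-\to u$, and an edge $u\to(0,y,0)$ for each coordinate $y$ with $u_y=1$. The graph $G^+$ is built in the same way from $V$.

By Lemma 16, arms ending at $u$ and $v$ satisfy $\mathsf{Left}_2\mathsf{Right}_2\,\mathit{eq}_0$ iff $u$ and $v$ are not orthogonal. Apply Lemma 14 to the formula $\mathsf{Left}_1\mathsf{Right}_1\neg\mathsf{Left}_2\mathsf{Right}_2\,\mathit{eq}_0$, which does not use $\mathsf{Cut}$. ∎

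*Proof of Theorem 12.* There is a constant $c_0$, independent of $F$, such that $|\varphi|\le c_0\log^*n$ in Proposition 18, and also in Proposition 17 with $q=1$. Put $\epsilon=1/(2c_0)$. Then
$$f(|\varphi|)\le\mathrm{tow}(\log^*n-1)<n.$$
An algorithm as in item 1, where we may assume $\delta<1$, would solve Orthogonal Vectors in time $N^{2-\delta}n^{O(1)}$. An algorithm as in item 2 would solve CNF satisfiability in polynomial time. ∎

## 6 MC for the maximal fragments and quantified Boolean formulas

We now combine the linear-size model-trace property with Proposition 17. For the maximal fragments, this shows that removing the complexity assumption from Theorem 12(2) would separate $\mathbf P$ from $\mathbf{PSPACE}$.

**Theorem 19.** Let $F$ be a mixed fragment that can shorten only one of the two ends, such as $\mathsf{A\bar AB\bar B\bar E}$ or $\mathsf{A\bar AE\bar B\bar E}$. The following are equivalent.

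1. MC for $F$ with regular expressions is solvable in time $f(|\varphi|)\cdot|K|^{O(1)}$ for some elementary $f$.
2. The same holds for homogeneous $F$-formulas.
3. The truth of a QBF $\Phi$ with $q$ blocks is decidable in time $f(q)\cdot|\Phi|^{O(1)}$ for some elementary $f$.

In particular, all three hold if $\mathbf P=\mathbf{PSPACE}$, and all three fail if $\mathbf P\ne\mathbf{NP}$.

*Proof.* Item 1 trivially implies item 2. Assume item 2, with $f$ non-decreasing. Proposition 17 produces a structure of size polynomial in $|\Phi|$ and a formula of size at most $c(q+\log^*n)$, for a constant $c$. We have
$$f(c(q+\log^*n))\le f(2cq)+f(2c\log^*n).$$
The last term is $O(n)$ because $f$ is elementary. This gives item 3.

Assume item 3. By (1) and mirroring, it suffices to evaluate an $\mathsf{A\bar AB\bar B\bar E}$ formula $\varphi$ on a one-state trace. Let $\ell=|S|\cdot2^{O(|\varphi|^3)}$ be the bound of Theorem 6 for $g=2^{|\varphi|}$ and $h=|\varphi|$. Computing $\ell$ does not require knowing the coloring.

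By that theorem, the truth of subformulas is unchanged if $\langle A\rangle$ and $\langle\bar A\rangle$ range only over traces of length at most $\ell$. It is also unchanged if $\langle\bar B\rangle$ and $\langle\bar E\rangle$ attach only traces of length at most $\ell$, because the attached trace can be replaced within its context.

Push negations to the atoms and consider the usual evaluation game with these restrictions. A move selects a subformula, a prefix, or a trace of length at most $\ell$. The first player to make an illegal move loses. A play has $O(|\varphi|)$ moves, and all traces in it have length $O(|\varphi|\cdot\ell)$. After inserting dummy moves, we may assume that the players alternate for a fixed number $O(|\varphi|)$ of rounds, each choosing a bit string of a fixed length polynomial in $\ell$ and $|\varphi|$.

The winner of a play is computable in time polynomial in $\ell$, $|\varphi|$, and $|K|$. Convert this test into a circuit, and then into conjunctive normal form using one final existential block for the gate values. The result is a QBF with $O(|\varphi|)$ blocks that is true iff $\varphi$ holds. It is constructed in time $2^{O(|\varphi|^3)}\cdot|K|^{O(1)}$, so item 3 gives item 1.

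Finally, item 3 holds if $\mathbf P=\mathbf{PSPACE}$, and its case $q=1$ implies $\mathbf P=\mathbf{NP}$. ∎

## 7 Conclusions and future work

We have shown that a formula of either maximal fragment needs only traces of length linear in the number of states and singly exponential in the formula. Unless $\mathbf P=\mathbf{NP}$, these short traces do not yield an MC algorithm that is elementary in the formula and polynomial in the system. Assuming the Orthogonal Vectors Hypothesis, an HS fragment has a linear-time MC algorithm with elementary dependence on the formula exactly when it cannot extend intervals at both ends.

We have not determined the best exponents of $|\varphi|$ in Theorems 6 and 8. Theorem 19 does not cover mixed fragments that shorten both ends, since our model-trace property does not apply to them. Finally, our lower bounds use branching in both the past and the future. It would be interesting to know how the classification changes under the computation-tree-based and trace-based semantics, where the past is linear.
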